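# On Sampled Data Preconditioning for Regularized Loss Minimization: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jin, Zhu and Lin showed that a preconditioner built from a small random subset of the training data controls the norms of all preconditioned examples almost as well as one built from the full data. Their proof quotes a matrix Chernoff bound for sampling without replacement, which rests on Lieb's concavity theorem and Hoeffding's comparison theorem. We prove the same statement, with the same constants, from the spectral theorem, scalar Taylor expansion and Markov's inequality. The proof consists of one short lemma on eigenvalues and one induction, carried out directly on the sample drawn without replacement. We also derive the resulting bounds on the condition number.

## 1 Introduction

Given examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, a convex loss $\ell$ and $\lambda>0$, regularized loss minimization is the problem

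$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell(x_i^\top w,y_i)+\frac\lambda2\|w\|_2^2. \tag{1}$$

First-order methods slow down when $\lambda$ is small. Yang et al. [1] address this by moving some curvature from the loss into the regularizer and then whitening the data with a regularized covariance matrix. To make the whitening affordable, they estimate that matrix from $m$ random examples.

Their main technical result [1, Theorem 6] says how large $m$ must be for sampling to increase the largest squared norm of the whitened data by a factor of at most $1+2\delta$. The condition number bounds [1, Theorems 5 and 7] require only short calculations besides. The difficulty of the sampling theorem lies in a quoted concentration inequality, which leads us to ask: *can the theorem be proved directly, as one proves a scalar Chernoff bound, without losing a constant?*

We show that it can, using two observations. First, the change in the spectrum caused by one new example can be estimated by a scalar Taylor expansion, because its first two moments are explicit in both the old and the new eigenbasis. Second, after whitening, the examples not yet drawn have the most mass in the directions where the sample has the least. The dependence between draws therefore contributes a term of favorable sign on average.

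This note contains: (i) a short proof of the one-step estimate, which replaces the theorems of Lieb and Golden–Thompson (Lemma 3); (ii) a proof of the sampling theorem at full strength, with no reduction to independent draws (Theorem 2); and (iii) the condition number bounds (Theorems 1 and 3). The new argument is in Section 4.3. Sections 4.1 and 4.2 rederive the elementary calculations of [1] to keep the note self-contained.

## 2 Related Work

We know of three established routes to the lower tail bound needed here.

**Lieb's theorem.** The proof in [1] cites Tropp [2, Theorem 2.2]. That theorem combines the matrix Chernoff argument of [3], based on Lieb's concavity theorem, with a coupling between sampling with and without replacement. The coupling is due to Hoeffding [4]. Gross and Nesme [5] applied it to matrices, using convexity of the trace exponential. Lieb's theorem follows from joint convexity of quantum relative entropy [6], and recent work shortens the path to such entropy inequalities [7]. The subsequent Chernoff argument and the coupling are still needed.

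**The Golden–Thompson inequality.** Ahlswede and Winter [8] bound the expected trace exponential by induction on the number of independent summands. Each step uses the Golden–Thompson inequality. Dyson's elementary proof of that inequality needs an extremal argument on words in two matrices and a product limit [9]. The coupling of [4, 5] then handles sampling without replacement. Our potential function and the outline of our induction come from [8], but we need neither the inequality nor the coupling.

**Exchangeable pairs.** Mackey, Jordan, Chen, Farrell and Tropp [10] also avoid Lieb and Golden–Thompson, and theirs is the closest argument in technique. They construct a Stein pair, prove an identity for it and a mean value trace inequality, bound a conditional variance, and integrate a differential inequality for the moment generating function. Sampling without replacement calls for the coupling or for a pair adapted to dependent sums.

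We borrow two devices from their Lemma 3.4. One is to bound a convex derivative by its chord. The other is to average a scalar inequality over two eigenbases, as in the generalized Klein inequality [10, Proposition 3.5] and the Hoffman–Wielandt argument [11]. Applied one order higher, to the second-order Taylor remainder, these devices give the induction step itself with the required constant. The Stein pair, its identity, the conditional variance and the differential inequality all become unnecessary.

Tracking the mean of the remaining population is classical for scalar sampling [12], and the sign argument we apply to it is Chebyshev's association argument. The whitening at the start of our proof and the inversion at its end follow [1]. We claim novelty only for the shorter proof, not for the tail bound.

## 3 Preliminaries

We write $A\preceq A'$ when $A'-A$ is positive semidefinite. Assume that the data are not all zero, and let

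$$C=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad H_\rho=\rho I+C\quad(\rho>0).$$

Let $n^{-1/2}(x_1,\dots,x_n)=U\Sigma V^\top$ be a thin singular value decomposition, with singular values $\sigma_j$. The following definitions are those of [1].

**Definition 1.** The *numerical rank* and the *generalized incoherence* are

$$\gamma(C,\rho)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\rho},\qquad \mu(\rho)=\max_{1\le i\le n}\frac{n}{\gamma(C,\rho)}\sum_j\frac{\sigma_j^2}{\sigma_j^2+\rho}V_{ij}^2 .$$

**Definition 2.** Consider a problem of the form (1) whose largest data norm is $R$. Its *condition number* is $L^2R^2/\lambda$ if the scalar losses are $L$-Lipschitz. It is $LR^2/\lambda$ if they are $L$-smooth, meaning that their derivatives are $L$-Lipschitz.

## 4 Theory

### 4.1 Data Preconditioning for Regularized Loss Minimization

As in [1], predictions are taken to lie in $[-r,r]$, and all properties of the losses refer to this interval.

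**Assumption 1.** There is $\beta>0$ such that $\ell''(z,y)\ge\beta$ whenever $|z|\le r$.

For a set $T\subseteq\{1,\dots,n\}$ of size $m\ge1$, put

$$\hat\beta=\frac mn\beta,\qquad \hat\rho=\frac{\lambda}{\hat\beta},\qquad \widehat H=\hat\rho I+\frac1m\sum_{i\in T}x_ix_i^\top. \tag{2}$$

Let $\psi_i(z)=\ell(z,y_i)-\frac\beta2z^2$ for $i\in T$, and $\psi_i(z)=\ell(z,y_i)$ otherwise. The objective in (1) equals $\frac1n\sum_i\psi_i(x_i^\top w)+\frac{\hat\beta}2w^\top\widehat Hw$. Substituting $\tilde w=\widehat H^{1/2}w$ gives the equivalent problem

$$\min_{\tilde w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\psi_i\big(\tilde w^\top\widehat H^{-1/2}x_i\big)+\frac{\hat\beta}2\|\tilde w\|_2^2. \tag{3}$$

Full preconditioning is the case $m=n$, in which $\hat\beta=\beta$ and $\widehat H=H_{\lambda/\beta}$.

### 4.2 Condition Number

The condition number of (3) depends on the new losses and on the new data norms. We treat them in turn.

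**Lemma 1.** *Under Assumption 1, each $\psi_i$ is convex. If $\ell$ is $L$-Lipschitz, then $\psi_i$ is $(L+\beta r)$-Lipschitz. If $\ell$ is $L$-smooth, then $\psi_i$ is $L$-smooth, and it is $(L-\beta)$-smooth for $i\in T$.*

*Proof.* For $i\notin T$ the loss is unchanged. For $i\in T$, use $\psi_i'=\ell'-\beta z$ and $\psi_i''=\ell''-\beta\ge0$. ∎

**Lemma 2.** *For every $\rho>0$, $\ \max_i x_i^\top H_\rho^{-1}x_i=\mu(\rho)\gamma(C,\rho)$.*

*Proof.* We have $x_i=\sqrt n\,U\Sigma V^\top e_i$ and $U^\top H_\rho^{-1}U=(\Sigma^2+\rho I)^{-1}$. Hence $x_i^\top H_\rho^{-1}x_i=n\sum_j\sigma_j^2V_{ij}^2/(\sigma_j^2+\rho)$. ∎

Inserting the two lemmas into Definition 2 gives [1, Theorem 5].

**Theorem 1.** *Let Assumption 1 hold, $m=n$ and $\rho=\lambda/\beta$. For an $L$-Lipschitz loss and an $L$-smooth loss respectively, the condition number of (3) is at most*

$$\frac{(L+\beta r)^2\mu(\rho)\gamma(C,\rho)}{\beta}\qquad\text{and}\qquad\frac{(L-\beta)\mu(\rho)\gamma(C,\rho)}{\beta}.$$

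### 4.3 Efficient Data Preconditioning

We now come to the main theorem.

**Theorem 2** ([1, Theorem 6]). *Let $T$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$, and define $\hat\rho$ and $\widehat H$ by (2). Let $0<\delta\le1/2$ and $t>0$, and suppose that*

$$m\ge\frac2{\delta^2}\big(\mu(\hat\rho)\gamma(C,\hat\rho)+1\big)(t+\log d).$$

*Then, with probability at least $1-e^{-t}$,*

$$x_i^\top\widehat H^{-1}x_i\le(1+2\delta)\,\mu(\hat\rho)\gamma(C,\hat\rho)\qquad\text{for all } i=1,\dots,n.$$

For $\theta>0$ put $f(z)=e^{-\theta z}$. For a symmetric matrix $S$ with eigenvalues $a_1,\dots,a_d$, put $\Phi(S)=\sum_jf(a_j)$. The next lemma bounds the decrease of $\Phi$ when one summand is added.

**Lemma 3.** *Let $S$ be symmetric, with orthonormal eigenvectors $u_j$ and eigenvalues $a_j$, and let $0\preceq A\preceq BI$. Then*

$$\Phi(S+A)\le\Phi(S)-\Big(\theta-\frac{B\theta^2}2\Big)G,\qquad\text{where } G=\sum_jf(a_j)\,u_j^\top Au_j.$$

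*Proof.* Let $S+A$ have orthonormal eigenvectors $v_l$ and eigenvalues $b_l$. Put $p_{jl}=(u_j^\top v_l)^2$ and $\xi_{jl}=b_l-a_j$. Every row and column of $(p_{jl})$ sums to one, and $u_j^\top Av_l=\xi_{jl}\,u_j^\top v_l$. Expanding in the basis $(v_l)$ and using $A^2\preceq BA$ gives

$$\sum_lp_{jl}\xi_{jl}=u_j^\top Au_j,\qquad \sum_lp_{jl}\xi_{jl}^2=\|Au_j\|_2^2\le B\sum_lp_{jl}\xi_{jl}.$$

Expanding in the basis $(u_j)$ gives the same relations for sums over $j$, with $v_l$ in place of $u_j$. Thus $\sum_{j,l}p_{jl}\xi_{jl}f(a_j)=G$, and

$$\sum_{j,l}p_{jl}\xi_{jl}^2f(a_j)\le BG,\qquad \sum_{j,l}p_{jl}\xi_{jl}^2f(b_l)\le B\sum_{j,l}p_{jl}\xi_{jl}f(b_l)\le BG. \tag{4}$$

The last step uses $(b-a)f(b)\le(b-a)f(a)$, which holds for all real $a,b$ because $f$ is decreasing.

For real $a,b$ and $\xi=b-a$, Taylor's formula and the convexity bound $f(a+s\xi)\le(1-s)f(a)+sf(b)$ give

$$f(b)-f(a)+\theta\xi f(a)=\theta^2\xi^2\int_0^1(1-s)f(a+s\xi)\,ds\le\theta^2\xi^2\Big(\frac{f(a)}3+\frac{f(b)}6\Big).$$

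Take $(a,b)=(a_j,b_l)$, multiply by $p_{jl}$ and sum. By (4), the result is $\Phi(S+A)-\Phi(S)+\theta G\le(\frac13+\frac16)\theta^2BG$. ∎

*Proof of Theorem 2.* Write $H=H_{\hat\rho}$, $K=\mu(\hat\rho)\gamma(C,\hat\rho)$ and $B=K+1$. Set

$$\tilde x_i=H^{-1/2}x_i,\qquad A_i=\tilde x_i\tilde x_i^\top+\hat\rho H^{-1}.$$

By Lemma 2, $\|\tilde x_i\|_2^2\le K$, so $0\preceq A_i\preceq BI$. Also $\sum_iA_i=nI$. Draw the elements of $T$ one at a time, and let $S_k$ be the sum of the matrices $A_i$ over the first $k$ draws. Then

$$S_0=0,\qquad \mathrm E\,S_k=kI,\qquad S_m=mH^{-1/2}\widehat HH^{-1/2}.$$

Take $\theta=\delta/B$ and $c=\theta-B\theta^2/2=\theta(1-\delta/2)$, so that $0<c<1$.

Fix $k<m$, and let $a_j$ be the eigenvalues of $S_k$. Given the first $k$ draws, the next summand has mean $(nI-S_k)/(n-k)$. Lemma 3 therefore gives

$$\mathrm E\,\Phi(S_{k+1})\le\mathrm E\sum_jf(a_j)\Big(1-c\,\frac{n-a_j}{n-k}\Big)=(1-c)\,\mathrm E\,\Phi(S_k)-\frac c{n-k}\,\mathrm E\sum_j(k-a_j)f(a_j). \tag{5}$$

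The last expectation is nonnegative, because $(k-a_j)f(a_j)\ge(k-a_j)f(k)$ and $\mathrm E\sum_j(k-a_j)=kd-\mathrm E\operatorname{tr}S_k=0$. By induction, $\mathrm E\,\Phi(S_m)\le d(1-c)^m\le de^{-cm}$.

Since $\Phi(S_m)\ge e^{-\theta\lambda_{\min}(S_m)}$, Markov's inequality and the hypothesis on $m$ yield

$$\Pr\{\lambda_{\min}(S_m)\le(1-\delta)m\}\le de^{\theta(1-\delta)m-cm}=de^{-\delta^2m/(2B)}\le e^{-t}.$$

Outside this event, every $i$ satisfies

$$x_i^\top\widehat H^{-1}x_i=m\,\tilde x_i^\top S_m^{-1}\tilde x_i\le\frac K{1-\delta}\le(1+2\delta)K,$$

where the last step uses $\delta\le1/2$. ∎

**Remark 1.** The proof also covers sampling with replacement, with repeated examples counted with multiplicity in $\widehat H$. The conditional mean of the next summand is then $I$, and the last term of (5) is absent.

Combining Theorem 2 with Lemma 1 and Definition 2 bounds the condition number after sampling.

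**Theorem 3.** *Under Assumption 1 and the hypotheses of Theorem 2, the following holds with probability at least $1-e^{-t}$. For an $L$-Lipschitz loss and an $L$-smooth loss respectively, the condition number of (3) is at most*

$$(1+2\delta)\frac{(L+\beta r)^2\mu(\hat\rho)\gamma(C,\hat\rho)}{\hat\beta}\qquad\text{and}\qquad(1+2\delta)\frac{L\,\mu(\hat\rho)\gamma(C,\hat\rho)}{\hat\beta}.$$

**Remark 2.** The statement of [1, Theorem 7] suppresses the probability and the factor $1+2\delta$ inherited from the sampling theorem. The factor cannot literally be dropped. Take $d=1$, the square loss with $L=\beta=1$, $n$ even and $m$ odd. Let half of the $x_i$ equal $1$ and the others $0$. With probability $1/2$, fewer than half of the sampled points equal $1$. In that case $\max_i x_i^2/\widehat H>1/(\hat\rho+\frac12)=\mu(\hat\rho)\gamma(C,\hat\rho)$.

## 5 Conclusions

The guarantee of Yang et al. for sampled preconditioning follows from a scalar Taylor bound, averaged over two eigenbases, and an induction on the number of draws. Its sample size, failure probability and approximation factor are all preserved. No trace inequality, concentration theorem or comparison of sampling schemes has to be imported.
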